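# The Cost of Stationary Inputs on the Two-User Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Lin, Liang, Huang and Bai evaluate their general formula for the interference channel by restricting both senders to stationary ergodic Markov sources. In this paper, we show that this restriction can lose sum rate, however many trellis states are used and even after the convex hull is taken. We first treat their Gaussian channel with BPSK inputs, for a cross gain slightly below one and equal, small powers of total $P$. Every stationary pair of inputs stays at least $P^{18/5+o(1)}$ below $\frac12\log(1+P)$, while a synchronized code of length two comes within $O(P^4)$. The same separation holds for trellis sections of any prescribed length, under a suitable power split. Next, we take equal average power constraints of any size, a cross gain slightly below one (depending on the power), and inputs on a grid of spacing $d\to0$. Here the loss due to stationarity is exactly $d^{4+o(1)}$. Finally, over finite memoryless channels without input costs, the worst-case ratio of the sum capacity to the best stationary sum rate is exactly two.

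## I. Introduction

The capacity region of the two-user interference channel (IC) has been known as a limit of multi-letter regions since the work of Ahlswede [1]. Ma, Lin, Liang, Huang and Bai [2] gave an information-spectrum version, which is a union of rectangles indexed by pairs of independent input processes. To obtain numbers from it, they took the inputs to be stationary ergodic Markov sources and ran the BCJR algorithm on the product trellis. On a Gaussian IC with binary phase-shift keying (BPSK), they found that a convolutional code improves on i.i.d. signaling. One may hope that larger trellises, together with time-sharing, would recover the whole region.

Several results support this hope. Markov inputs of growing order approach the capacity of intersymbol-interference channels [3]. For the memoryless multiple-access channel, total asynchronism removes only the convex hull operation [4], [5], although it can reduce the sum capacity if the channel has memory [6]. An information-spectrum formula for the asynchronous IC was given in [7], and Gaussian inputs with memory were studied in [8]. On the negative side, Gaussian inputs do not exhaust multi-letter formulas [9], and the Han–Kobayashi region can be suboptimal [10], as can its Gaussian version [11]. Those counterexamples concern Gaussian or single-letter inputs, and they do not bound what unlimited memory can do. Exact sum-rate converses for the weak Gaussian IC have mostly concerned noisy interference; see [12] for the latest ones.

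In this paper, we bound the sum rate of all stationary inputs at once and show that the hope fails, even for the BPSK model of [2]. We know of no earlier separation of this kind for that model. The argument has two parts.

1. When the cross gain is near one, a nearly optimal input must have almost all of its power in a subspace of prescribed dimension.
2. A stationary discrete process with this property is nearly predictable, so it carries too little information.

The second part is a quantitative form of a classical idea from Szegő's prediction theory. Its exact form is the theorem that a finitely valued stationary process with a spectral gap is periodic [13].

Sec. II gives the definitions. Sec. III states the two Gaussian theorems and proves their converse parts, and Sec. IV provides the coding schemes. Sec. V determines the worst-case loss, and Sec. VI concludes.

Logarithms are natural. A scalar added to a matrix means that multiple of the identity, $\preceq$ is the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letter $N$ denotes an independent standard Gaussian vector.

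## II. Basic Definitions and Problem Statement

### A. Stationary Inputs

For independent input processes of a memoryless IC, put
$$R_\Sigma=\limsup_{n\to\infty}\frac1n\big[I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n)\big].$$
A spectral inf-mutual information rate never exceeds the lower limit of the normalized mutual information. Hence $R_\Sigma$ bounds the sum rate in the corresponding rectangle of [2].

**Definition 1.** A process is *$\ell$-stationary* if its law is invariant under a shift by $\ell$. Let $C_\ell$ be the supremum of $R_\Sigma$ over independent $\ell$-stationary inputs, and let $C_\Sigma$ be the sum capacity.

Thus $C_1$ bounds the sum rate of all stationary Markov and hidden Markov sources, with any number of states, and of the convex hull of their rectangles. Likewise, $C_\ell$ covers trellises in steady state that emit $\ell$ symbols per section. Starting an irreducible aperiodic trellis from a fixed state changes nothing, because it can be coupled to agree eventually with its stationary version.

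**Remark.** Suppose that the senders transmit independent codewords back to back, with independent uniform frame offsets. Their inputs are then independent and stationary, and the offsets have finite entropy. By Fano's inequality, $C_1$ therefore also bounds the frame-asynchronous sum capacity, even if the receivers know the offsets.

The Gaussian IC of [2] is
$$Y_1=X_1+\sqrt a\,X_2+N_1,\qquad Y_2=X_2+\sqrt a\,X_1+N_2,$$
with unit noise variances and powers $P_1,P_2$. We write $P=P_1+P_2$ and $C^*=\frac12\log(1+P)$. BPSK inputs satisfy $X_{i,t}=\pm\sqrt{P_i}$.

### B. Preliminaries on Gaussian Observations

We use three known facts.

**(F1)** [14]–[16] Let $X$ take finitely many values, and let $Y=\Sigma^{1/2}X+N$ and $\Phi=\operatorname{Cov}(X|Y)$. Then $I(X;Y)$ is continuous and concave in $\Sigma\succeq0$. For $\Sigma\succ0$ it is smooth, with gradient $\frac12\mathbb E\Phi$. When $\Sigma=s$ is scalar, $\frac{d}{ds}\mathbb E\operatorname{tr}\Phi=-\mathbb E\operatorname{tr}\Phi^2$, and the Jacobian of $\mathbb E[X|Y=y]$ is $\sqrt s\,\Phi$.

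**(F2)** [17] If $Z^g$ is Gaussian with covariance at most $2$, then $W_2^2(Z,Z^g)\le4D(Z\|Z^g)$.

**(F3)** [18, Cor. 4] The quantity $I(X;X+N)$ is continuous under $L^2$ convergence of $X$.

## III. The Sum Rate of Stationary Inputs on the Gaussian IC

### A. The Main Theorems

**Theorem 1 (BPSK).** There is an absolute constant $a_0<1$ with the following property. Fix $a\in[a_0,1)$, an even integer $m\ge2$, a positive integer $\ell\le m/2$, and $\gamma\in(18/5,4)$. Let the inputs be BPSK with $P_2=P/m$ and $P_1=P-P_2$. Then, for all sufficiently small $P$,
$$C_\ell\le C^*-P^\gamma,\qquad C^*-O(P^4)\le C_\Sigma\le C^*.$$
In particular, $C_\ell<C_\Sigma$. The bound $R_\Sigma\le C^*-P^\gamma$ holds even if only $X_2$ is $\ell$-stationary.

The choice $m=2$, $\ell=1$ gives equal powers and stationary inputs.

**Theorem 2 (grid inputs).** For every $P>0$ there is $a_0(P)<1$ with the following property. Fix $a\in[a_0(P),1)$. Let the inputs take values in $d\mathbb Z$, each with average power at most $P/2$. Then, as $d\to0$,
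$$C^*-e^{-\Omega(1/d^2)}\le C_\Sigma\le C^*,\qquad C_\Sigma-C_1=d^{4+o(1)}.$$

In Theorem 2, each stationary pair must meet the power constraint by itself. Switching the powers on a common clock is not stationary, and that is how $C_\Sigma$ is approached.

The converse parts rest on two lemmas. The first describes nearly optimal inputs and assumes neither stationarity nor discreteness.

**Lemma 1.** For every $\bar P>0$ there is $a_0(\bar P)<1$ such that the following holds for $a\in[a_0(\bar P),1)$ and $0<P\le\bar P$. Let $A,B\in\mathbb R^n$ be independent, with covariances satisfying $\operatorname{tr}K_A\le nP_1$ and $\operatorname{tr}K_B\le nP_2$. Put
$$L=nC^*-I(A;A+\sqrt aB+N)-I(B;B+\sqrt aA+N).$$
Then $L\ge0$. Moreover, for a constant $C=C(\bar P,a)$:

(i) the divergence of $B+N$ from the Gaussian law with the same mean and covariance is at most $CL$;

(ii) for every $\zeta\in(0,1)$, the eigenvalues of $K_B$ that are smaller than $P/(1+\zeta)$ have sum at most $CL/(\zeta^2P)$.

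*Proof.* By (F3), we may assume that $A$ and $B$ are centered and take finitely many values. Let $\eta=1-a\le1/3$. In this proof, implied constants depend only on $\bar P$.

Define
$$I_A(s)=I(A;\sqrt sA+N),\qquad M_A(s)=\mathbb E\operatorname{Cov}(A|\sqrt sA+N),$$
and define $I_B,M_B$ in the same way. With $Y=\sqrt sA+\sqrt tB+N$, let
$$I(s,t)=I(A,B;Y),\qquad J(s,t)=I_A(s)+I_B(t)-I(s,t)=I(A;B|Y)\ge0.$$

A bar denotes the same quantity for Gaussian inputs with covariances $K_A,K_B$. Thus $M_A(s)\preceq\bar M_A(s)=K_A(1+sK_A)^{-1}$. The difference $\Delta(s,t)=\bar I(s,t)-I(s,t)$ is the divergence of $Y$ from its Gaussian counterpart. By data processing, $0\le\Delta(\theta s,\theta t)\le\Delta(s,t)$ for $\theta\le1$. Finally, set
$$\begin{aligned}
c(s)&=\tfrac n2\log(1+sP),& F(s)&=I_A(s)+I_B(s)-c(s),\\
\mu(s)&=2F'(s)=\operatorname{tr}(M_A+M_B)-\tfrac{nP}{1+sP},& T(s)&=\operatorname{tr}(M_AM_B),\\
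g(s)&=\operatorname{tr}(\bar M_A-M_A+\bar M_B-M_B),& U(s)&=3T(s)-\mu(s),
\end{aligned}$$
and $j=\bar J(1,1)$. The function $T$ is nonincreasing, because $M_A$ and $M_B$ are.

**Step 1: $U$ controls the error terms.** Fix $s\in[a,1]$, and put $w=1+sP$ and $p=sP/w$. Let $\psi(x)=x/(1+x)$, and let $\chi(x)=x/(1-x)$ be its inverse. Put $G_A=sM_A(s)$ and $K_A'=\chi(G_A)$, similarly for $B$, and $S=G_A+G_B$. Operator monotonicity of $\chi$ gives $K_A'\preceq sK_A$ and $K_B'\preceq sK_B$. Let
$$\delta=\operatorname{tr}(sK_A-K_A')+\operatorname{tr}(sK_B-K_B')\ge0.$$

We use the identity
$$\chi(x)=wx+w^2x(x-p)+r(x),\qquad r(x)=w^2(x-p)^2\chi(x)\ge0.$$
Apply it to $G_A$ and $G_B$ and take traces. Since $\operatorname{tr}S=np+s\mu$, we get
$$\operatorname{tr}(K_A'+K_B')=nsP+w^2\big(s\mu+\|S-p\|^2-2s^2T\big)+\operatorname{tr}r(G_A)+\operatorname{tr}r(G_B).$$
The left side is at most $nsP-\delta$. Hence $2sT-\mu\ge0$, so that $0\le T\le U$, and
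$$\delta+\operatorname{tr}r(G_A)+\operatorname{tr}r(G_B)+\|S-p\|^2=O(U(s)).\tag{1}$$
Since $\psi$ is increasing and 1-Lipschitz, Weyl's monotonicity theorem gives $sg(s)\le\delta$.

Next we bound $j$. Directly from the Gaussian formulas,
$$\begin{aligned}2j&=\log\det(1+K_A)+\log\det(1+K_B)-\log\det(1+K_A+K_B)\\&=-\log\det\big(1-\psi(K_A)\psi(K_B)\big).\end{aligned}\tag{2}$$
Let $\tau=1+2\bar P$ and $K_A''=\min(K_A',\tau)/s\preceq K_A$, and similarly for $B$. If $\chi(x)\ge\tau$, then $r(x)\ge\chi(x)/4$. So (1) gives $\operatorname{tr}(K_A-K_A'')+\operatorname{tr}(K_B-K_B'')=O(U(s))$.

By the first line of (2), replacing $K_A,K_B$ by $K_A'',K_B''$ lowers $2j$ by at most this trace. After the replacement, the second line is $O(T(s))$. Indeed, $\psi(K_A'')\preceq M_A(s)$ and $\psi(K_B'')\preceq M_B(s)$, and the eigenvalues of these two matrices are at most $\psi(2\tau)<1$. We have shown that
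$$g(s)=O(U(s)),\qquad j=O(U(s))\qquad(a\le s\le1).\tag{3}$$
Also, $tM_A(t)\preceq\psi(K_A)$ for $t\le1$, and similarly for $B$. So (2) gives
$$T(t)\le2j/t^2\qquad(a^2\le t\le1).\tag{4}$$

**Step 2: a second difference.** Let
$$J_\Sigma(\theta)=J(\theta,\theta a)+J(\theta a,\theta),\qquad Q(\theta)=c(\theta)+c(\theta a)-I(\theta,\theta a)-I(\theta a,\theta).$$
The definitions and the chain rule give
$$J_\Sigma(\theta)=F(\theta)+F(\theta a)+Q(\theta),\qquad L=F(a)+Q(1).\tag{5}$$

By Jensen's inequality for its derivative, $W(\theta)=c(\theta)-\bar I(\theta,\theta)$ is nondecreasing, and $W(0)=0$. We have
$$Q(\theta)=W(\theta)+W(\theta a)+\Delta(\theta,\theta a)+\Delta(\theta a,\theta)-\Gamma(\theta),$$
where $\Gamma(\theta)$ is the integral of $\partial_s\partial_t\bar J$ over $[\theta a,\theta]^2$. With $R=(1+sK_A+tK_B)^{-1}$,
$$\partial_s\partial_t\bar J=\tfrac12\|K_A^{1/2}RK_B^{1/2}\|^2\ge0.$$
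In particular, $\Gamma\ge0$, and $\bar J\le j$ on $[0,1]^2$.

Write the Gaussian inputs as $K_A^{1/2}A_0$ and $K_B^{1/2}B_0$, with $A_0,B_0$ standard. Given the output, $A_0$ and $B_0$ have covariances at most $1$ and cross-covariance $-\sqrt{st}\,K_A^{1/2}RK_B^{1/2}$. Their conditional mutual information $\bar J$ is at least half the sum of their squared canonical correlations. Hence $\bar J\ge st\,\partial_s\partial_t\bar J$, and so $\Gamma(1)=O(\eta^2j)$. It follows that
$$Q(1)\ge\Delta(a,1)-O(\eta^2j),\qquad Q(a)\le Q(1)+O(\eta^2j).\tag{6}$$

Put $\Lambda=2F(a)+Q(1)$. Since $J_\Sigma(1)\ge0$, (5) gives
$$-\int_a^1\mu=2\big(F(a)-F(1)\big)\le2\Lambda.\tag{7}$$

The next estimate is the one behind the concavity of entropy power [19]. Write $v=P/(1+sP)$. By (F1), Jensen's inequality and Cauchy–Schwarz,
$$\mu'\le nv^2-\|M_A+M_B\|^2+2T\le-2v\mu+2T.$$
By (4), the derivative of $(1+sP)^2\mu(s)$ is therefore at most $O(j)$ on $[a^2,1]$. Compare the averages of this function over $[a,1]$ and $[a^2,a]$, both taken with weight $(1+sP)^{-2}$. This gives
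$$F(1)-F(a)\le\kappa\big(F(a)-F(a^2)\big)+O(\eta^2j),\qquad\kappa=\frac{1+a^2P}{a(1+P)}\in[a,1/a].$$
Together with (5) and (6), we obtain $J_\Sigma(1)+\kappa J_\Sigma(a)\le(1+\kappa)\Lambda+O(\eta^2j)$. Consequently,
$$\Lambda\ge\tfrac13J_\Sigma(a)-O(\eta^2j).\tag{8}$$

**Step 3: overlap forces posterior dependence.** Consider the observation
$$Z=(sA+uB+W_1,\ uA+tB+W_2),$$
where each coordinate pair of $(W_1,W_2)$ is independent centered Gaussian noise with covariance $\left(\begin{smallmatrix}s&u\\u&t\end{smallmatrix}\right)$. Put
$$\mathcal J(s,t,u)=I_A(s)+I_B(t)-I(A,B;Z).$$
Then $\mathcal J(s,t,0)=0$ and $\mathcal J(s,t,\sqrt{st})=J(s,t)$. By (F1), $\mathcal J$ is convex in $u$.

Let $\alpha,\beta$ be the errors of the conditional means of $A,B$ given $Z$. Let $\alpha_0=A-\mathbb E[A|Z,B]$ and $\beta_0=B-\mathbb E[B|Z,A]$. Given $B$, the statistic $sA+W_1$ is sufficient for $A$, and symmetrically for $B$. In this step, inner products and norms include expectation. By (F1),
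$$\partial_s\mathcal J=\tfrac12(\|\alpha_0\|^2-\|\alpha\|^2)\le0,\qquad\partial_t\mathcal J=\tfrac12(\|\beta_0\|^2-\|\beta\|^2)\le0,\qquad\partial_u\mathcal J=-\langle\alpha,\beta\rangle.$$

The orthogonality principle gives $\langle\alpha-\beta,\alpha_0-\beta_0\rangle=\|\alpha_0\|^2+\|\beta_0\|^2$. Expanding $\|(\alpha-\beta)-(\alpha_0-\beta_0)\|^2\ge0$, we find that along the path $s=t=1-u$,
$$\frac{d\mathcal J}{du}=\tfrac12\big(\|\alpha-\beta\|^2-\|\alpha_0\|^2-\|\beta_0\|^2\big)\ge\langle\alpha_0,\beta_0\rangle.$$

Since $A$ and $B$ are independent, $\langle\alpha_0,\beta_0\rangle=\langle\mathbb E[\alpha_0|W_1],\mathbb E[\beta_0|W_2]\rangle$. Expand both functions in Hermite polynomials of $W_1/\sqrt s$ and $W_2/\sqrt s$, which have correlation $u/s$. (For other uses of such expansions on the IC, see [20].)

- The constant terms vanish.
- By (F1) and Gaussian integration by parts, the linear coefficients are $-\sqrt sM_A$ and $-\sqrt sM_B$. They contribute $uT(s)$.
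- The error of the best linear estimate of $A$ has a conditional mean that is linear in $W_1$. Its squared distance from $\alpha_0$ is $\operatorname{tr}(\bar M_A-M_A)$, and this bounds the squared norm of the terms of degree at least two. The same holds for $B$.

Thus $\langle\alpha_0,\beta_0\rangle\ge uT(s)-\frac12(u/s)^2g(s)$.

Let $\mathcal U=\int_a^1U(s)\,ds$, and integrate over $0\le u\le\eta$. Both $u$ and $T(1-u)$ are nondecreasing, so Chebyshev's integral inequality and (3) give
$$\mathcal J(a,a,\eta)\ge\frac\eta2\int_a^1T-O(\eta^2\mathcal U).$$
By monotonicity in $t$ and convexity in $u$,
$$J(a,a^2)=\mathcal J(a,a^2,a^{3/2})\ge\mathcal J(a,a,a^{3/2})\ge\frac{a^{3/2}}\eta\mathcal J(a,a,\eta).$$
The same bound holds for $J(a^2,a)$. Since $a^{3/2}\ge\frac12$,
$$J_\Sigma(a)\ge\frac12\int_a^1T-O(\eta\,\mathcal U).\tag{9}$$

**Step 4: conclusion.** By (3), $\eta j=O(\mathcal U)$. Then (7), (8) and (9) give
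$$\mathcal U=3\int_a^1T-\int_a^1\mu\le20\Lambda+O(\eta\,\mathcal U).$$
Also $2L=\Lambda+Q(1)$. If $\eta$ is small enough in terms of $\bar P$, then (6) yields
$$2L\ge\mathcal U/40+\Delta(a,1).$$
Hence $L\ge0$, and some $s\in[a,1]$ satisfies $U(s)\le80L/\eta$. Fix this $s$.

For (i), the inequality $J(a,1)\ge0$ gives $\bar I_B(1)-I_B(1)\le\bar J(a,1)+\Delta(a,1)=O(L/\eta)$.

For (ii), let $G_0$ be the part of $G_B$ on the eigenspaces where $K_B'<sP/(1+\zeta)$. On these eigenspaces, $p-G_B\succeq\zeta p/(2+\bar P)$. Therefore
$$\frac{\zeta p\operatorname{tr}G_0}{2+\bar P}\le\operatorname{tr}(G_0G_A)+\operatorname{tr}\big(G_0(p-S)\big)\le T(s)+\sqrt{p\operatorname{tr}G_0}\,\|S-p\|.$$
By (1), $p\operatorname{tr}G_0=O(U(s)/\zeta^2)$. The ordered eigenvalues of $sK_B$ dominate those of $K_B'$, with total excess at most $\delta$. So the sum in (ii) is at most $(w\operatorname{tr}G_0+\delta)/s=O(L/(\eta\zeta^2P))$. ∎

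The second lemma is the only place where stationarity enters. Let $P_2=P/m$ and $\ell\le m/2$. Let $X_2$ be $\ell$-stationary and discrete, with $\mathbb EX_{2,t}^2\le P_2$. We apply Lemma 1 to $A=X_1^n$ and $B=X_2^n$, where $n=k\ell$, and we use the following notation.

- $\tilde B=(B-\mathbb EB)/\sqrt{P_2}$.
- $\Pi$ is the spectral projection of $K_B$ for the eigenvalues that are at least $P/(1+\zeta)$.
- $\mathsf E$ is the $k\times n$ matrix that selects one residue class of times modulo $\ell$.
- $V=\mathsf EB/\sqrt{P_2}$, and $K$ is its covariance. Note that $V$ is a segment of a stationary process.
- For $\nu>0$, $K+\nu=\mathsf C\mathsf C^{\mathsf T}$ is the Cholesky factorization, with diagonal entries $\sigma_t$, and $\xi=\mathsf C^{-1}\mathsf E\tilde B$.

Then $\operatorname{Cov}\xi\preceq1$. Also, $\sigma_t\xi_t$ equals $V_t$ minus an affine function of $V_1,\dots,V_{t-1}$.

**Lemma 2.** Under the assumptions of Lemma 1 on $a$ and $P$, suppose that $R_\Sigma>C^*-\lambda$. Put $\varepsilon=m^2C\lambda/(\zeta P)^2$, and let $\varepsilon\le\nu\le1$. Then there are a residue class and an integer $t_0$ such that, for infinitely many $n=k\ell$, we have $L\le n\lambda$ and
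$$\frac{H(V)}k\ge\frac12\log\frac{1+P}{1+P_1}-\lambda,\qquad\mathbb E\|(1-\Pi)\tilde B\|^2\le\varepsilon k,\qquad\sigma_t^2\le8\nu^{(1-\zeta)/2}\quad(t\ge t_0).$$

*Proof.* For $\ell=1$, the hypothesis gives $L\le n\lambda$ for infinitely many $n$. For larger $\ell$ we can take these $n$ to be multiples of $\ell$, since one more channel use changes each mutual information by a bounded amount.

For these $n$,
$$H(B)\ge I(X_2^n;Y_2^n)\ge nC^*-n\lambda-\tfrac n2\log(1+P_1).$$
Some residue class carries a fraction $1/\ell$ of this entropy, and one class does so infinitely often. This proves the first bound. The second is Lemma 1(ii).

The trace constraint gives $\operatorname{rank}\Pi\le(1+\zeta)n/m\le(1+\zeta)k/2$. Since $\Pi$ commutes with $K_B$, we have $K=K_1+K_2$, where $K_1=\operatorname{Cov}(\mathsf E\Pi\tilde B)$, $K_2\succeq0$ and $\operatorname{tr}K_2\le\varepsilon k$. Using $\log(\nu+x)\le x$ and $\operatorname{tr}K_1\le k$, we get
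$$\sum_{t\le k}\log\sigma_t^2\le\log\det(K_1+\nu)+\frac{\operatorname{tr}K_2}\nu\le k\Big(\frac{1-\zeta}2\log\nu+2\Big).$$

Now $\sigma_t^2$ is the linear prediction error, from $t-1$ past samples, of the stationary process plus white noise of variance $\nu$. It does not depend on $n$, and *by stationarity it is nonincreasing in $t$*. Its limit is thus at most $e^2\nu^{(1-\zeta)/2}$, and $e^2<8$. ∎

### B. Proofs of the Converse Parts

In both theorems, $C_\Sigma\le C^*$ follows from $L\ge0$ and Fano's inequality.

*Converse part of Theorem 2.* Take $\bar P=P$, $m=2$ and $\ell=1$. Suppose that $R_\Sigma>C^*-\lambda$ with $\lambda$ small, and apply Lemma 2 with $\nu=\varepsilon$. The entropy rate of $X_2$ is then bounded below by a positive constant.

Round the affine prediction of $X_{2,t}$ to the grid. This at most doubles the error. In units of $d$, the rounded error is an integer whose second moment is $O(\lambda^{(1-\zeta)/2}/d^2)$ for $t\ge t_0$. Its entropy bounds $H(X_{2,t}|X_2^{t-1})$ from above.

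The entropy of an integer random variable tends to zero with its second moment. Hence $\lambda\ge c\,d^{4/(1-\zeta)}$ for some $c=c(P,a,\zeta)>0$. Since $\zeta$ is arbitrary, $C^*-C_1\ge d^{4+o(1)}$. ∎

For BPSK with equal powers, this second-moment argument just fails to beat the $P^4$ loss of the synchronized scheme. We improve it by showing that most of the prediction error has light tails.

*Converse part of Theorem 1.* Take $\bar P=1$, and suppose that $R_\Sigma>C^*-\lambda$ with $\lambda=P^\gamma$. Choose $\zeta$ so small that $\gamma(5/6-\zeta/3)>3$. Implied constants may now depend on $a,m,\zeta$, but not on the processes.

Apply Lemma 2 with $\nu=\lambda^{1/3}$, which exceeds $\varepsilon=O(\lambda/P^2)$ for small $P$. It gives
$$H(V)/k\ge P/(4m).\tag{10}$$
Put $h=(8\nu^{(1-\zeta)/2})^{-1/2}$. For $t\ge t_0$, the symbol $V_t\in\{\pm1\}$ equals the sign of its affine prediction unless $|\xi_t|\ge h$.

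Split $\xi=\xi'+\xi''$, where $\xi'=\Theta\tilde B$ and $\Theta=\mathsf C^{-1}\mathsf E\Pi$. Since $\mathbb E\|\xi''\|^2\le\varepsilon k/\nu$,
$$\frac1k\sum_t\Pr\{|\xi_t''|\ge h/2\}=O\Big(\frac{\lambda}{P^2\nu h^2}\Big)=O\big(\lambda^{5/6-\zeta/6}P^{-2}\big).\tag{11}$$

To treat $\xi'$, note that
$$\mathsf C\mathsf C^{\mathsf T}\succeq K_1\succeq\frac{m}{1+\zeta}\,\mathsf E\Pi\mathsf E^{\mathsf T}\succeq\mathsf E\Pi\mathsf E^{\mathsf T}.$$
Hence $\Theta\Theta^{\mathsf T}\preceq1$ and $\operatorname{Cov}\xi'\preceq1$. We can therefore produce $Z=\sqrt{P_2}\,\xi'+N$ from $B+N$ by centering, applying $\Theta$, and adding Gaussian noise of covariance $1-\Theta\Theta^{\mathsf T}$.

Let $Z^g$ be Gaussian with the same mean and covariance as $Z$. Lemma 1(i) and data processing give $D(Z\|Z^g)=O(k\lambda)$. The function $z\mapsto\sum_t\cos z_t$ is $\sqrt k$-Lipschitz, so (F2) gives
$$\frac1k\sum_t\big(\mathbb E\cos Z_t-\mathbb E\cos Z_t^g\big)=O(\sqrt\lambda).$$
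With $v_t=\operatorname{Var}\xi_t'\le1$, we have
$$e^{1/2}\,\mathbb E\cos Z_t=\mathbb E\cos(\sqrt{P_2}\,\xi_t'),\qquad e^{1/2}\,\mathbb E\cos Z_t^g=e^{-P_2v_t/2}\le1-\frac{P_2v_t}2+\frac{P_2^2}8.$$

Let $\omega(x)=\cos x-1+x^2/2$. Since $P^2\le\sqrt\lambda$, it follows that
$$\frac1k\sum_t\mathbb E\,\omega(\sqrt{P_2}\,\xi_t')=O(\sqrt\lambda).$$
The function $\omega$ is nonnegative and increasing in $|x|$, and $\omega(x)\ge x^4/25$ for $|x|\le1$. Also $P_2h^2=O(P^{1-\gamma/6})$ tends to zero. Markov's inequality now gives
$$\frac1k\sum_t\Pr\{|\xi_t'|\ge h/2\}=O\Big(\frac{\sqrt\lambda}{P^2h^4}\Big)=O\big(\lambda^{5/6-\zeta/3}P^{-2}\big).\tag{12}$$

By (11), (12) and the choice of $\zeta$, for large $k$ the average probability of predicting $V_t$ wrongly is $O(P^{1+\rho})$, with a fixed $\rho>0$. Fano's inequality and the concavity of binary entropy give $H(V)/k=O(P^{1+\rho}\log(1/P))$. This contradicts (10) for small $P$. ∎

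## IV. Coding Schemes

### A. A Synchronized BPSK Scheme

The senders use aligned i.i.d. blocks of length $m$. Sender 2 sends $B=\pm\sqrt{P_2}\,(1,\dots,1)$ with a fair sign. Sender 1 sends $A$, which is $\sqrt{P_1}$ times a uniformly chosen $\pm1$ word with zero sum. For $m=2$, these are the two Walsh signatures.

The signals lie in orthogonal subspaces, so the achievable sum rate is $\frac1mI(A+B;A+B+N)$. Moreover, $A+B=\sqrt P\,\Xi$, where $\Xi$ is bounded and symmetric, has identity covariance, and does not depend on $P$. The gap to $C^*$ is therefore $1/m$ times the divergence of $\sqrt P\,\Xi+N$ from its Gaussian counterpart.

This divergence is at most the $\chi^2$-divergence, which equals
$$\sum_{\mathbf i\ne0}\Big(\frac P{1+P}\Big)^{|\mathbf i|}\big(\mathbb E\,h_{\mathbf i}(\Xi)\big)^2.$$
Here $h_{\mathbf i}$ are the orthonormal Hermite polynomials on $\mathbb R^m$. They are uniformly bounded on bounded sets, by Cramér's inequality. The terms of degree one, two and three vanish, so the sum is $O(P^4)$. This completes the proof of Theorem 1. ∎

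### B. Schemes on a Grid

Consider the law on $d\mathbb Z$ proportional to $\exp(-(x-c)^2/2\sigma^2)$, with $\sigma\ge d$. Poisson summation gives its normalizer as
$$\frac{\sqrt{2\pi}\,\sigma}d\Big(1+2\sum_{i\ge1}e^{-2\pi^2i^2\sigma^2/d^2}\cos\frac{2\pi ic}d\Big).$$
Differentiating in $c$ and using Gibbs' inequality gives two facts. Each holds uniformly in $c$, up to errors $O(e^{-\sigma^2/d^2})$.

**(G1)** Under this law, $(x-c)/\sigma$ has mean $0$ and second moment $1$, and the entropy is $\frac12\log(2\pi e\sigma^2/d^2)$.

**(G2)** If a grid-valued variable can be estimated from side information with mean square error at most $\sigma^2$, then its conditional entropy is at most $\frac12\log(2\pi e\sigma^2/d^2)$.

*Synchronized scheme.* The senders use alternate slots. Each sends i.i.d. symbols from this law, with $c=0$ and with $\sigma^2=P-e^{-\Omega(1/d^2)}$ chosen to meet the power constraint. The linear estimate of an input from its output has mean square error at most $P/(1+P)$. By (G1) and (G2), each slot carries $C^*-e^{-\Omega(1/d^2)}$ nats.

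*Stationary scheme.* We use frequency division, generated by the sequential discrete Gaussian sampling known from lattice cryptography [21]. Fix a small $\rho>0$ and put $\varepsilon=d^{4-\rho}$. Call a quantity *negligible* if it is smaller than every power of $d$. Frequency integrals are normalized to total mass one.

Let $f_1^*$ equal $P-2\varepsilon$ on $(-\pi/2,\pi/2)$ and $\varepsilon$ on the rest of the circle. Let $f_2^*$ take these two values the other way round. Let $1/f_i$ be a Fejér mean of $1/f_i^*$, so that $\varepsilon\le f_i\le P$. Take its order so large that all the integrals below are within $\varepsilon/8$ of their values for $f_1^*,f_2^*$.

By the Fejér–Riesz theorem, $f_i$ is the spectrum of a stable autoregression of finite order. Its innovation variance is
$$\sigma_i^2=\exp\int\log f_i=\Theta(\sqrt\varepsilon),$$
so the errors in (G1) are negligible.

Draw $X_{i,t}$ from the grid law with parameter $\sigma_i$, centered at the autoregressive prediction from the past of $X_i$. This defines a Markov chain of finite order on a countable set. Stability keeps its second moments bounded, so it has a stationary version with finite variance. We use independent stationary versions for the two senders.

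By (G1), the innovation is a martingale difference of variance $\sigma_i^2$ plus a term of negligible mean square. The gain of the autoregressive filter is at most $\sqrt P/\sigma_i$. Hence $X_i$ is a process with spectrum $f_i$ plus a jointly stationary term of negligible mean square. In particular, its power is below $P/2$ for small $d$.

Suppose first that the spectra are exactly $f_1,f_2$. The Wiener estimate of $X_1$ from $Y_1$ then has error spectrum
$$\phi=\frac{f_1(1+af_2)}{1+f_1+af_2}.$$
Whiten this error with its monic causal filter. The result is a linear estimate of $X_{1,t}$ from $Y_1$ and the past of $X_1$, with mean square error $v=\exp\int\log\phi=\Theta(\sqrt\varepsilon)$.

These filters have gain $O(\varepsilon^{-1/2})$, so the actual error exceeds $v$ only negligibly. Finite truncations approximate the estimate arbitrarily well. Now apply (G1) to $H(X_1^n)$, and apply (G2) and the chain rule to $H(X_1^n|Y_1^n)$. Up to a negligible term,
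$$\liminf_n\frac1nI(X_1^n;Y_1^n)\ge\frac12\log\frac{\sigma_1^2}v=\frac12\int\log\Big(1+\frac{f_1}{1+af_2}\Big)\ge\frac{C^*}2-O(\varepsilon).$$
The same bound holds for Sender 2. Thus $C^*-C_1=O(d^{4-\rho})$ for every small $\rho>0$, which completes the proof of Theorem 2. ∎

## V. The Largest Possible Loss

The Gaussian losses are small, but on other channels stationarity can remove essentially all the benefit of a second user.

**Theorem 3.** Every finite memoryless two-user IC without input costs satisfies $C_\Sigma\le2C_1$. For every integer $q\ge2$ there is a deterministic IC with $C_\Sigma\ge2\log q$ and $C_1\le\log(3q)$. Hence the constant $2$ is optimal.

*Proof.* The largest rate of either user is attained by an i.i.d. input while the other sender repeats one fixed letter. Such a pair is stationary, so $C_\Sigma\le2C_1$.

The example exploits the gain from joint coding across parallel ICs [22], [23]. Let $X_i=(S_i,U_i,V_i)\in\{1,2\}\times\mathbb Z_q\times\mathbb Z_q^2$, and define the outputs as follows.

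| Condition | $Y_1$ | $Y_2$ |
|---|---|---|
| $S_1=S_2=1$ | $(1,\ U_1+U_2,\ V_2)$ | $(1,\ U_1+U_2)$ |
| $S_1=S_2=2$ | $(2,\ U_1+U_2)$ | $(2,\ U_1+U_2,\ V_1)$ |
| $S_1\ne S_2$ | erasure | erasure |

For achievability, both senders choose $S_i=1$ in the first of two slots and $S_i=2$ in the second. Sender $i$ puts the two symbols of its message in $U_i$, one per slot, and the whole message in $V_i$. Each receiver learns the sum of the messages and the other user's message. So $(\log q,\log q)$ is achievable.

For the converse, observe that $Y_2$ is a function of $(X_1,Y_1)$. As in the strong-interference argument of [24], for independent stationary inputs,
$$I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n)\le I(X_1^n;Y_1^n)+H(Y_1^n|X_1^n)\le nH(Y_{1,1}).$$
The same holds with the users exchanged. With $\pi_i=\Pr\{S_1=i\}\Pr\{S_2=i\}$, this gives
$$R_\Sigma\le\log3+\min\{3\pi_1+\pi_2,\ \pi_1+3\pi_2\}\log q.$$
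The minimum is at most $(\sqrt{\pi_1}+\sqrt{\pi_2})^2$, which is at most $1$ by Cauchy–Schwarz. ∎

## VI. Conclusions

We have shown that the stationary Markov inputs used in [2] need not approach the capacity region as the trellis grows. Their sum rate can fall short by a factor arbitrarily close to two, and by no more on finite channels without costs. On the Gaussian IC with cross gain slightly below one, the loss is strictly positive for low-power BPSK with the stated power splits. For equal powers on a fine grid, it has the exact exponent four. In each example, a common frame clock is enough to beat every stationary input.

The Gaussian results have limits. We have not optimized $a_0$, and we make no claim about the numerical example of [2], where $a=0.5$. The power split in Theorem 1 depends on the section length, and we do not know whether the exponent $18/5$ is sharp.
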